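\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Characterizing the weighted flights rules through two-leg itineraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Airlines divide the fare of a shared itinerary in proportion to weights
attached to its legs. Berganti\~{n}os and Lorenzo (2025) characterize the
rules of this form by four axioms. We give a short proof of their theorem,
in which the weights are defined once and are tested only on itineraries
with two legs. We work in their model, with the assumptions used in their
argument made explicit: every edge of a strongly connected graph is served,
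itineraries may revisit an airport, new airlines and passengers can be added,
and the ratios in the axioms are defined. We also show that one of the four
axioms, null airline, is redundant.
\end{abstract}

\section{Introduction}

A passenger who changes airlines during a trip usually pays a single fare,
which the airlines must then divide. The International Air Transport
Association (IATA) attaches a weight to each leg and divides the fare in
proportion to these weights. Each choice of positive weights defines a rule
of this kind, called a weighted flights rule.

The main theorem of Berganti\~{n}os and Lorenzo (2025, Theorem 1) derives
these rules from four axioms that do not mention weights. Under additivity,
fares can be settled one at a time. Under null airline, nothing is paid to an
airline that carries nobody. Under independence of other airlines, an airline
is not affected when the flights of its competitors change hands. Under ratio
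preservation, the ratio between what two airlines obtain from a fare is
determined by the legs that those two airlines provide.

In this paper we give a short proof of that theorem. As in the original
argument, the graph of airports is fixed and strongly connected, each edge is
served by some airline, an itinerary may revisit an airport, new airlines and
passengers can be added, and the ratios in the last axiom are defined.

The idea is that proportionality along an itinerary only has to be checked
between consecutive legs. So we define the weights once, in a reference
network with one airline per edge, and check that they give the right
division for itineraries with two legs. Any two consecutive legs, in any
problem, can then be carried to the reference network by merging airlines.

After the theorem we show that null airline follows from independence of
other airlines, and we determine what happens when some edges may be left
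unserved. The proof of the theorem uses neither of these results.

\subsection{Related literature}

The only earlier proof that we know is the one of Berganti\~{n}os and Lorenzo
(2025), who also survey the literature on revenue sharing in aviation. We
take three ideas from it: reducing to one passenger, measuring weights
against a base flight, and splitting airlines into one-flight airlines that
are later merged back.

The two proofs differ in how they obtain the weights. The original one builds
them inside the problem at hand, from a base flight in the itinerary of the
passenger under study. It then checks that they depend neither on the names
of the two airlines involved nor on an auxiliary passenger. To arrive at a
single weight system, it would also have to show that different base flights,
and different sets of flights, give proportional weights, and it does not
address this point. Here the reference network and the base edge are chosen
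before any problem is considered. Hence no invariance under renaming has to be
proved, and there are no competing weight systems to reconcile. Their place is
taken by one observation: the base edge and any two consecutive edges lie on
a common itinerary.

Ratio preservation is analogous to independence of irrelevant alternatives in
probabilistic choice, and recovering weights from ratios goes back to Luce
(1959). When only some menus are available, weights exist under a condition
on cycles of menus; see Rodrigues-Neto \emph{et al} (2025), who also treat
menus with a common default alternative. Our base edge plays the role of such
a default. Invariance under mergers is a classical route to proportionality
in claims problems (O'Neill, 1982). Recently, Shan and Chu (2026)
characterized a similar rule for highway tolls, with weights that are part of
the data. We use no result from any of these papers.

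\bigskip

Section 2 recalls the model and Section 3 the axioms. Section 4 contains the
proof and discusses the assumptions. Section 5 concludes.

\section{The model}

We fix a finite directed graph $(V,E)$ without loops, whose vertices are
airports. A \textbf{path} is a nonempty finite sequence of edges, each
starting where the previous one ends. A \textbf{trail} is a path that repeats
no edge. The graph is strongly connected: there is a path from each airport
to each other one. Airlines are drawn from an infinite set $\mathcal{N}$, and
there is also an infinite set of potential passengers.

An \textbf{airlines problem} $A=(N,F,M,(f^{j},p^{j})_{j\in M})$ consists of:

\begin{itemize}
\item A finite set of airlines $N\subset \mathcal{N}$ and a set of flights
$F\subset E\times N$, where $(e,i)\in F$ means that airline $i$ serves edge
$e$. Each airline serves some edge, and each edge is served by one or more
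airlines.

\item A finite set of passengers $M$. Passenger $j$ pays a fare $p^{j}>0$ for
an itinerary $f^{j}$, which is a sequence of flights in $F$ whose edges form
a path. The terms of this sequence are the \textbf{legs} of $j$, and
$f_{i}^{j}$ is the collection of those operated by $i$.
\end{itemize}

A flight taken twice counts as two legs.\footnote{Berganti\~{n}os and Lorenzo
(2025) define paths as sequences, with no restriction on repetitions, but
write itineraries as sets. This makes no difference for trails. For other
paths, repetitions must be counted, or the weighted flights rules themselves
would fail independence of other airlines. With equal weights and legs
$((a,b),1),((b,a),2),((a,b),3)$, the share of airline $2$ would rise from
$1/3$ to $1/2$ when airline $1$ absorbs airline $3$.} The reader may also
restrict itineraries to trails. All our results and proofs hold without
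change in that case.

A \textbf{rule} $R$ assigns to each problem $A$ a vector $R(A)\in
\mathbb{R}_{+}^{N}$ whose coordinates add up to $\sum_{j\in M}p^{j}$.

A \textbf{weight system} is a vector $w=(w_{e})_{e\in E}$ of positive
numbers. For a collection of legs $f$, let $w(f)$ be the sum of the weights of
their edges. The \textbf{weighted flights rule} associated with $w$ is
\begin{equation*}
W_{i}^{w}(A)=\sum_{j\in M}\frac{w(f_{i}^{j})}{w(f^{j})}\,p^{j}.
\end{equation*}

\section{Axioms}

The four axioms below are those of Berganti\~{n}os and Lorenzo (2025). We
write $A_{|T}$ for the problem with the flights of $A$ and only the
passengers in $T\subset M$.

\bigskip

\textbf{Additivity} allows us to settle the fares in batches. Formally,
$R(A)=R(A_{|T})+R(A_{|M\setminus T})$ for each $T\subset M$.

\bigskip

\textbf{Null airline} denies payment to airlines that carry nobody. Formally,
$i$ is null if $f_{i}^{j}$ is empty for all $j\in M$, and in that case
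$R_{i}(A)=0$.

\bigskip

\textbf{Independence of other airlines} protects an airline from transfers in
which it takes no part. Formally, given any $\sigma :F\rightarrow
\mathcal{N}$, let $A^{\sigma }$ be the problem with airlines $\sigma (F)$
obtained by replacing each flight $(e,k)$ with $(e,\sigma (e,k))$, both in
$F$ and in the itineraries. If the flights that $\sigma $ assigns to $i\in N$
are exactly those that $i$ operates in $A$, then $R_{i}(A^{\sigma
})=R_{i}(A)$.

Since the flights of a problem form a set, two flights on the same edge
become one when they are assigned to the same airline.

\bigskip

\textbf{Ratio preservation} makes the relative shares of two airlines depend
only on their own legs. Formally, if $f_{i}^{j}=f_{i}^{j^{\prime }}$ and
$f_{i^{\prime }}^{j}=f_{i^{\prime }}^{j^{\prime }}$ are nonempty, then the
following two quotients are defined and equal:
\begin{equation*}
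\frac{R_{i}(A_{|\{j\}})}{R_{i^{\prime }}(A_{|\{j\}})}=
\frac{R_{i}(A_{|\{j^{\prime }\}})}{R_{i^{\prime }}(A_{|\{j^{\prime }\}})}.
\end{equation*}

In particular, an airline that carries a passenger obtains a positive part of
the fare. The axiom lets us compare any two one-passenger problems with the
same flights, because we can put both passengers in one problem. (If they
have the same name, we compare each with a renamed copy of the first.)

\section{The family of weighted flights rules}

We now prove the characterization.

\begin{theorem}[Berganti\~{n}os and Lorenzo, 2025]
\label{main}The rules satisfying additivity, null airline, independence of
other airlines, and ratio preservation are exactly the rules $W^{w}$, where
$w$ is a weight system.
\end{theorem}

\begin{proof}
The amount $W_{i}^{w}(A)$ is a sum over passengers, vanishes when $i$ is
null, and involves the legs of other airlines only through their edges. For a
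single passenger $j$, $W_{i}^{w}/W_{i^{\prime
}}^{w}=w(f_{i}^{j})/w(f_{i^{\prime }}^{j})$. Hence $W^{w}$ satisfies the
four axioms.

Conversely, let $R$ satisfy them. We first note that \emph{mergers add
amounts}: if the airlines are partitioned into groups and each group is
merged into a new airline, then each new airline receives the total that its
members received. Indeed, merge one group first. By independence of other
airlines, those outside the group keep their amounts, so the new airline
receives the rest. By the same axiom, merging the other groups does not
affect it.

\medskip

\emph{The weights.} Fix a reference set of flights $F^{\ast }$ with one
airline for each edge, which serves only that edge and is named after it. Let
$e,e^{\prime }$ be edges on a common trail. By ratio preservation,
$R_{e}/R_{e^{\prime }}$ has the same value $r(e,e^{\prime })>0$ in all the
problems on $F^{\ast }$ whose only passenger follows a trail containing both.

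Fix an edge $g$. For each edge $e$, let $T_{e}$ be a shortest path with first
edge $g$ and last edge $e$. It exists by strong connectivity and is a trail
by minimality, so we can define $w_{e}=r(e,g)$. If $e^{\prime }$ starts where
$e$ ends, append $e^{\prime }$ to $T_{e}$ unless it is already there. We
obtain a trail containing $g$, $e$ and $e^{\prime }$, and computing the
ratios on this trail gives
\begin{equation}
r(e,e^{\prime })=\frac{r(e,g)}{r(e^{\prime },g)}=\frac{w_{e}}{w_{e^{\prime }}}.
\label{twolegs}
\end{equation}

\emph{The rule.} By additivity, it suffices to show that $R(A)=W^{w}(A)$ when
$A$ has one passenger, with fare $p$ and legs $(e_{1},i_{1}),\ldots
,(e_{n},i_{n})$. Form a problem $B$ by giving each leg, and each flight not
taken, to a separate airline that appears neither in $A$ nor in $F^{\ast }$.
Let $x_{k}$ be what the airline of leg $k$ receives in $B$. By null airline,
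$x_{1}+\cdots +x_{n}=p$.

Let $k<n$, and shorten the itinerary in $B$ to legs $k$ and $k+1$, keeping
all the flights. By ratio preservation, their two airlines are still paid in
the ratio $x_{k}/x_{k+1}$. All other airlines are now null and receive
nothing. Next, for each edge $e$, merge the airlines that serve $e$ into
airline $e$. The set of flights becomes $F^{\ast }$. Since mergers add
amounts and $e_{k}\neq e_{k+1}$, the two payments pass unchanged to airlines
$e_{k}$ and $e_{k+1}$. By (\ref{twolegs}),
\begin{equation*}
\frac{x_{k}}{x_{k+1}}=r(e_{k},e_{k+1})=\frac{w_{e_{k}}}{w_{e_{k+1}}}.
\end{equation*}
Thus $x_{1},\ldots ,x_{n}$ divide $p$ in proportion to $w_{e_{1}},\ldots
,w_{e_{n}}$. Finally, merging the airlines of $B$ back into those of $A$
gives $R_{i}(A)=\sum_{k:\,i_{k}=i}x_{k}=W_{i}^{w}(A)$ for each $i\in N$.
\end{proof}

\bigskip

The axioms in Theorem \ref{main} are not independent: null airline can be
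dropped.

\begin{proposition}
\label{null}Independence of other airlines implies null airline.
\end{proposition}

\begin{proof}
Let $i$ be null in $A$. Form $B$ by adding two new airlines that serve the
same edges as $i$ and carry nobody. Call these three airlines $k,l,m$, in any
order. Giving the flights of $k$ to $l$, or giving them to $m$, produces the
same problem, namely $B$ without $k$. Each airline other than $k$ takes no
part in at least one of these two transfers, so it keeps its amount when $k$
is removed. Hence $R_{k}(B)=0$. As the order was arbitrary, the airlines in
$N\setminus \{i\}$ receive all the revenue in $B$. They keep their amounts
when the flights of the two new airlines are given to $i$, which produces
$A$. Therefore $R_{i}(A)=0$.
\end{proof}

Berganti\~{n}os and Lorenzo (2025) argue that null airline is independent of
the other axioms by means of their rule $R^{2}$, which shares each fare
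equally among the airlines that the passenger does not use. However, $R^{2}$
fails independence of other airlines. If there are three such airlines and
two of them merge, the share of the third rises from $1/3$ to $1/2$.

\bigskip

So far every edge is served. Consider now the \textbf{extended domain}, in
which the set $S\subset E$ of served edges may vary from one problem to
another, provided that $(V,S)$ is strongly connected. There we can use a
further axiom of Berganti\~{n}os and Lorenzo (2025), \textbf{independence of
empty flights}: deleting a flight that nobody takes, together with its
airline if it has no other flight, does not change the amounts of the
remaining airlines, whenever the result is a problem in the domain. Part (b)
below is their Corollary 2.

\begin{corollary}
\label{extended}Let $R$ be a rule on the extended domain.

(a) $R$ satisfies the axioms of Theorem \ref{main} if and only if, for each
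$S$, it coincides with some weighted flights rule on the problems whose set
of served edges is $S$.

(b) $R$ satisfies additivity, independence of empty flights, independence of
other airlines, and ratio preservation if and only if $R=W^{w}$ for a single
weight system $w$.
\end{corollary}

\begin{proof}
(a) Each of the four axioms only compares problems with the same served
edges. Apply Theorem \ref{main} to each graph $(V,S)$.

(b) Empty flights do not appear in the formula for $W^{w}$, so it satisfies
the axioms. Conversely, Proposition \ref{null} and Theorem \ref{main} give
$w$ such that $R=W^{w}$ when $S=E$. Any other problem can be brought to this
case by adding empty flights, operated by one of its airlines, on the missing
edges. This changes neither $R$ nor $W^{w}$.
\end{proof}

\bigskip

We have made explicit three conventions about edges, itineraries and ratios.
Each comes from the original paper, and Theorem \ref{main} would be false
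without it.

\begin{itemize}
\item \emph{Every edge is served.} In the original model the graph is fixed
and its edges stand for flights. If the served edges may vary, Corollary
\ref{extended}(a) allows unrelated weights for different sets $S$. For
instance, on the complete directed graph with three airports, we may use
equal weights when all six edges are served and distinct weights otherwise.

\item \emph{Itineraries may revisit an airport.} The original proof needs
this when it takes an itinerary with prescribed first and last flights.
Suppose that it is forbidden, and let the graph be a directed triangle with
consecutive edges $e_{1},e_{2},e_{3}$. Itineraries then have at most two
legs. Give each one-leg fare to the operator of the leg, and divide each
two-leg fare in the ratio $2:1$ between the operators of the first and second
legs. The four axioms hold, but weights would have to satisfy
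$w_{e_{1}}=2w_{e_{2}}=4w_{e_{3}}=8w_{e_{1}}$.

\item \emph{The quotients in ratio preservation are defined.} The original
proof uses them as weights. Suppose that the axiom is only required in
cross-multiplied form. Number the edges, give weight $t^{k}$ to the $k$th
one, and let $t\rightarrow \infty $. The four axioms pass to the limit, but
the limit rule pays only for the highest-numbered edge of each itinerary, so
it is not a weighted flights rule.
\end{itemize}

\section{Conclusions}

We have proved the characterization of the weighted flights rules by
comparing consecutive legs in one reference network. Additivity, independence
of other airlines, and ratio preservation are enough for it. If the served
edges may vary, independence of empty flights ensures that the same weights
apply to all problems.

The proof requires that some edge lie on a common itinerary with each pair of
consecutive edges. Strong connectivity guarantees this when itineraries may
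revisit an airport. It would be interesting to identify the graphs for which
the characterization survives when they may not.

\section*{References}

\begin{description}
\item Berganti\~{n}os, G., Lorenzo, L. (2025). Applying an axiomatic approach
to revenue allocation in airlines problems. arXiv:2512.10418.

\item Luce, R.D. (1959). \emph{Individual Choice Behavior: A Theoretical
Analysis}. Wiley, New York.

\item O'Neill, B. (1982). A problem of rights arbitration from the Talmud.
\emph{Mathematical Social Sciences} 2, 345--371.

\item Rodrigues-Neto, J.A., Ryan, M., Taylor, J. (2025). Cycle conditions for
``Luce rationality''. \emph{Journal of Mathematical Economics} 117, 103094.

\item Shan, E., Chu, Y. (2026). Weighted proportional toll sharing on general
highway networks. arXiv:2611.22892.
\end{description}

\end{document}
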